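\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textit{#1.}}{\hfill $\Box$\par\medskip}

\newcommand{\card}[1]{\left|{#1}\right|}
\newcommand{\ceil}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\set}[1]{\left\{{#1}\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Uin}{U^{\mathrm{in}}}
\newcommand{\Udeg}{U^{\mathrm{deg}}}
\newcommand{\src}{\mathsf{source}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\rel}{\mathsf{relay}}
\newcommand{\lab}{\mathsf{label}}
\newcommand{\hub}{\mathsf{hub}}

\begin{document}

\title{Unanimously Optimal Flows with Prefix Filtering\\ and Polylogarithmic Extra Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
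In the flow games of Hegde, Massouli\'e and Viennot, each user of a social network follows a bounded number of sources and relays the subjects that interest her. When attention is too scarce to deliver everything, one expects that serving one user well must harm others. We show that a logarithmic factor of attention removes this conflict. Users may rank subjects arbitrarily, and we assume \emph{prefix filtering}: a user values, and relays, only an initial part of her ranking that she receives in full. Then a single network, using $O(\log n)$ times the budgets, gives each of the $n$ users at least her utility in the network within budget that is best for her alone. The factor is tight.

Users can also organize such a network themselves, if the comparison is with networks in which a user's budget bounds her sources and followers together. We give a randomized learning rule, with synchronous rounds and a common stopping signal, that achieves this in polynomial time with $O(\log^2 N)$ times the budgets. Here $N$ counts users and subjects.

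Neither the factor nor the counting of followers can be avoided. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time procedure, even a centralized one, needs a factor $\Omega(\log^2 N)$ in the worst case. If followers are not counted, even a factor $2^{\log^{1-\epsilon}N}$ is out of reach, unless NP has quasi-polynomial-time algorithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the news that reaches a user of a social network has been selected for her by other users. By following a few people whose tastes overlap with hers, she can cover far more subjects than she could monitor directly. Hegde, Massouli\'e and Viennot~\cite{HMV} modeled this with \emph{flow games}, and asked when users who choose their own links end up with an efficient network. They obtained positive answers in two cases. In the first, all users have the same interests. In the second, interests are balls in a regular doubling metric, users obey two behavioral rules, and budgets are large enough for everybody to receive everything.

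In both cases users essentially agree on what a good network is. This agreement disappears when interests differ and attention is scarce. Each user must then give something up, and a subject she drops is no longer relayed to her followers. Everyone would like the others to spend their attention on the subjects that she cares about.

This raises two questions. How serious is the conflict between users? And can they resolve it without a central planner? We study both for users who put their favorite subjects first, as under the nearest-subject priority of~\cite{HMV}. We assume no geometry, and we do not assume that all demands can be met.

\subsection{Our results}

Each user ranks her subjects, possibly with ties. We work under \emph{prefix filtering}: a user relays only an initial part of her ranking that she receives in full, and her utility is the length of that part. In a metric flow game, this means that a user who cannot cover her ball of interest retreats to a smaller ball. A network has \emph{overhead} $k$ if every user follows at most $k$ times as many nodes as her budget allows.

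Our benchmark is personal. For each user $u$, we take the best utility that $u$ could obtain if the whole network were designed for her, within the original budgets. We call a network \emph{unanimously optimal} if it meets all these benchmarks at once. Such a network also matches the optimum of every monotone welfare function. There are two versions. In the \emph{in-degree benchmark}, the budget of a user bounds the number of nodes she follows. In the \emph{degree benchmark}, it bounds the number of nodes that she follows or that follow her.

With $n$ users and $N$ nodes in total, the worst-case overhead of unanimous optimality is as follows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & degree benchmark & in-degree benchmark\\ \hline
existence & $\Theta(\log n)$ & $\Theta(\log n)$\\ \hline
polynomial time & $\Theta(\log^2 N)$ & \rule{0pt}{2.8ex}more than $2^{\log^{1-\epsilon}N}$\\ \hline
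\end{tabular}
\end{center}

The first row is Theorem~\ref{th:exist}. It says that a logarithmic factor of attention removes every trade-off between users, with no loss of utility for anyone.

The upper bound in the second row is Theorem~\ref{th:learn}, and it is attained by self-organization. In each round, users draw their links at random. A user who misses a subject shifts her attention toward the nodes that had it, and she abandons a subject that she has missed too often. She needs to know nothing about the rankings or budgets of others. With high probability, the process stops after polynomially many rounds in a unanimously optimal network. Any subsequent selfish moves preserve this property and lead to a pure Nash equilibrium.

The lower bounds in the second row hold under standard complexity assumptions. By Theorem~\ref{th:logsq}, no efficient planner can improve the overhead of the learning rule by more than a constant factor in the worst case. Theorem~\ref{th:hard} shows that followers have to be counted. Networks that rely on users with very many followers can be far more economical than anything that can be found efficiently. This last result concerns full dissemination, so it also holds in the original model of~\cite{HMV}.

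\subsection{Related work}

The closest work is~\cite{HMV}, from which we take the game and the priority given to preferred subjects. Prefix filtering is our addition, and it replaces their expertise filtering. Their metric theorem is not a special case of Theorem~\ref{th:learn}: under its geometric hypotheses, it gives convergence in logarithmically many rounds and does not count followers.

When interest sets are fixed and must be served in full, the undirected design problem is known as the topic-connected overlay problem. Centralized algorithms approximate the number of edges~\cite{CMTV} and the maximum degree~\cite{OR} within logarithmic factors. For the number of edges this is optimal~\cite{AAR,Hosoda}. Topiary~\cite{Topiary} is a decentralized learning protocol for such overlays, evaluated by experiments. These works give no guarantee to individual users when the degree bound makes full service impossible. To our knowledge, neither unanimous optimality nor the strong hardness of the in-degree version was known.

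Solutions that are best for all agents at once occur for one side of a stable marriage market~\cite{GS}. In resource allocation, simultaneous guarantees usually compare sorted utility vectors~\cite{KK}, whereas ours compare each user with her own optimum. Comparing against an optimum with fewer resources is a standard approach, used for selfish routing in~\cite{RT}.

Our proofs borrow several ideas. Counting records in a random order is the principle behind Cohen's least-element lists~\cite{Cohen}. Multiplicative updates on the links of a violated cut come from online network design~\cite{AAABN,AAR}. Our update is a variant of the specialists algorithm~\cite{FSSW}, which has also been used to protect overlapping groups~\cite{BL}. That algorithm is told which specialists are active before it acts, while our users must choose their links before they know which subject will be tested. Lemma~\ref{lem:cut} is a counting argument in the style of Peierls. Finally, Label Cover was applied to directed network design in~\cite{DK}, and permuted copies of an instance were used to balance degrees in~\cite{CD}.

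\subsection{Organization of the paper}

Section~\ref{sec:model} defines the game and the benchmarks. Section~\ref{sec:exist} treats the existence of unanimously optimal networks, and Section~\ref{sec:dyn} the dynamics that reach them. The two computational lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists open questions.

\section{Model}
\label{sec:model}

There is a set $V$ of $n$ users and a set $P$ of $p$ producers. Each producer is identified with the subject it publishes. We call the elements of $V\cup P$ \emph{nodes} and set $N=\max(n+p,32)$. User $u$ has an integer budget $\Delta_u\ge1$ and a ranking, given by nested sets
\[
\emptyset=S_u(0)\subsetneq S_u(1)\subsetneq\dots\subsetneq S_u(m_u)\subseteq P,\qquad m_u\ge 1.
\]
The \emph{level} $\ell_u(s)$ of a subject $s$ is the least $i$ with $s\in S_u(i)$, and is infinite if there is none. In a metric flow game, the sets $S_u(i)$ are the balls around the central subject of $u$.

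A \emph{configuration} $F$ is a set of links $(v,u)$, where $u$ is a user and $v$ is another node. We say that $u$ \emph{follows} $v$, and news travels from $v$ to $u$. The \emph{in-degree} of $u$ is the number of nodes she follows. Her \emph{degree} is the number of her \emph{neighbors}, that is, of nodes joined to her by a link in either direction. The configuration has \emph{overhead} $k$ if every user $u$ has in-degree at most $k\Delta_u$.

Let $r=(r_u)_{u\in V}$ be a vector of integers with $0\le r_u\le m_u$. The \emph{audience} of $s$ under $r$ is
\[
V_s(r)=\set{u\in V:\ell_u(s)\le r_u}.
\]
We say that $F$ \emph{sustains} $r$ if, for every subject $s$ and every $u\in V_s(r)$, there is a directed path from $s$ to $u$ in $F$ whose users all belong to $V_s(r)$. In the terms of~\cite{HMV}, $F$ gives everybody full utility in the flow game with interest sets $S_u(r_u)$.

Vectors are compared coordinatewise, and $r\vee r'$ denotes their maximum. If $F$ sustains $r$ and $r'$, it sustains $r\vee r'$. Hence $F$ sustains a greatest vector $U(F)$, and we take $U_u(F)$ as the \emph{utility} of $u$ under \emph{prefix filtering}. It can be computed by starting from $r_u=m_u$ and repeatedly letting a user who lacks a subject of $S_u(r_u)$ drop her last level. If users relayed all their subjects of interest, $u$ would still receive all of $S_u(U_u(F))$.

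The \emph{in-degree benchmark} and the \emph{degree benchmark} of $u$ are
\begin{align*}
\Uin_u&=\max\set{U_u(F):\text{every user $v$ has in-degree at most $\Delta_v$ in $F$}},\\
\Udeg_u&=\max\set{U_u(F):\text{every user $v$ has degree at most $\Delta_v$ in $F$}}.
\end{align*}
Clearly $\Udeg\le\Uin$. The maximizing configuration depends on $u$. We look for one configuration $F$ of small overhead with $U(F)\ge\Uin$, or with $U(F)\ge\Udeg$.

Given an overhead $k$, a \emph{selfish move} is a change by one user $u$ of the nodes she follows, within the limit $k\Delta_u$, that strictly increases her utility. An \emph{equilibrium} is a configuration of overhead $k$ that admits no selfish move.

\section{Unanimously optimal configurations}
\label{sec:exist}

\subsection{Existence}

The union of the $n$ personal optima is unanimously optimal, but its overhead may be $n$. We show that each user needs to take part in only a few of them.

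\begin{proposition}
\label{prop:upper}
Every game has a configuration $F$ of overhead $2\log_2(n+1)$ with $U(F)\ge\Uin$.
\end{proposition}

\begin{proof}
For each user, choose a configuration of overhead $1$ that attains her in-degree benchmark. List these configurations in some order as $F^1,\dots,F^n$, and let $r^j=U(F^j)$. Call $j$ a \emph{record} for $u$ if $r^j_u>r^i_u$ for all $i<j$. Define $F$ by letting each user $u$ keep her incoming links of $F^j$ for each of her records $j$.

We show by induction on $j$ that $F$ sustains $\bar r^{\,j}=r^1\vee\dots\vee r^j$, where $\bar r^{\,0}=0$. It is enough to consider a subject $s$ and a user $u\in V_s(r^j)$. Take a path from $s$ to $u$ in $F^j$ within $V_s(r^j)$. Let $z$ be its last node that is either $s$ or a member of $V_s(\bar r^{\,j-1})$. By induction, $z$ is reached from $s$ in $F$ within $V_s(\bar r^{\,j-1})$. Every user $v$ after $z$ on the path satisfies
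\[
r^j_v\ge\ell_v(s)>\bar r^{\,j-1}_v .
\]
So $j$ is a record for $v$, and the link of the path that enters $v$ belongs to $F$. Thus $u$ is reached within $V_s(\bar r^{\,j})$. For $j=n$ we get $U(F)\ge\Uin$.

Now choose the order uniformly at random, and let $X_u$ be the number of records of $u$. Breaking the ties of $u$ between configurations in a fixed way can only add records. Without ties, the events ``$j$ is a record for $u$'' are independent, with probabilities $1/j$. Hence
\[
\E\big[2^{X_u}\big]\le\prod_{j=1}^n\Big(1+\frac1j\Big)=n+1 .
\]
Some order therefore has $\sum_u2^{X_u}\le n(n+1)$. For this order, $X_u\le2\log_2(n+1)$ for every $u$.
\end{proof}

Prefix filtering is needed here. Consider $n$ users with budget $3$, all interested in the same $n^2$ subjects, whose first levels are disjoint sets of $n$ subjects. Suppose users relay every subject of interest. A ring in which each user follows one producer can then deliver the first level of any chosen user. Delivering all first levels takes $n^2$ links from producers, and so overhead at least $n/3$.

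\subsection{A matching lower bound}

\begin{proposition}
\label{prop:tree}
For every $h\ge1$ there is a game with $n=2^h$ users in which every configuration $F$ with $U(F)\ge\Udeg$ needs overhead at least $h/6$.
\end{proposition}

\begin{proof}
The users are the leaves of a complete binary tree of height $h$, and each has budget $3$. Each internal vertex has its own \emph{block} of subjects, whose size is half the number of leaves below it. There are $h2^{h-1}$ subjects in all. A user whose ancestors are $z_1,\dots,z_h$, starting from the root, puts the block of $z_i$ at level $i$.

Fix a user $u$ with ancestors $z_1,\dots,z_h$, and set $z_{h+1}=u$. Let $L_i$ be the set of leaves below $z_i$ that are not in the subtree of $z_{i+1}$. Its size equals that of the block of $z_i$. Let the users of $L_i$ follow one producer of this block each, all distinct. Arrange all users on a path in the order $L_1,\dots,L_h,u$, with links in both directions between consecutive users. All degrees are at most $3$.

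Set $r_v=i$ for $v\in L_i$, and $r_u=h$. The audience of a subject in the block of $z_i$ is the subpath $L_i,\dots,L_h,u$, which contains a follower of its producer. All other audiences are empty. So $r$ is sustained and $\Udeg_u=h$.

This holds for every $u$. If $U(F)\ge\Udeg$, each of the $hn/2$ producers must therefore have a follower in $F$, and some user has in-degree at least $h/2$.
\end{proof}

The two propositions together give the following.

\begin{theorem}
\label{th:exist}
Under prefix filtering, every game with $n$ users has a configuration of overhead $2\log_2(n+1)$ that gives every user at least her in-degree benchmark. Some games require overhead $\Omega(\log n)$, even for the degree benchmark.
\end{theorem}

\section{Self-organization}
\label{sec:dyn}

\subsection{Convergence of selfish dynamics}

Under prefix filtering, stability requires no assumption on the rankings.

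\begin{proposition}
\label{prop:selfish}
A selfish move decreases the utility of no user. Hence every sequence of selfish moves has length at most $np$.
\end{proposition}

\begin{proof}
Let $u$ move from $F$ to $F'$, and let $r=U(F)$ and $r'=U(F')$, so that $r'_u>r_u$. We show that $F'$ sustains $r\vee r'$, which implies $r'\ge r$. It is enough to consider $v\in V_s(r)$. Take a simple path from $s$ to $v$ in $F$ within $V_s(r)$. If it avoids $u$, it is a path of $F'$. Otherwise $\ell_u(s)\le r_u<r'_u$, so $u$ is reached in $F'$ within $V_s(r')$, and the part of the path after $u$ is unchanged. Finally, each move increases the sum of utilities, which is at most $np$.
\end{proof}

Selfish moves alone do not give efficiency. If $n$ users share a single level of $n$ subjects, a ring of degree $3$ satisfies them all. Yet the empty configuration is an equilibrium whenever each user may follow fewer than $n$ nodes. Users have to try out links whose value depends on what others do.

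\subsection{A learning rule}

Each user $u$ maintains an \emph{ambition} $t_u$, initially $m_u$. She seeks and relays the subjects of $S_u(t_u)$. She also keeps a weight $w_u(v,i)$, initially $1$, for each node $v\ne u$ and each level $1\le i\le m_u$. This weight measures how useful $v$ has been for the subjects of level at most $i$. Her \emph{attention} to $v$ is
\[
x_u(v)=\sum_{i=1}^{m_u}\frac{w_u(v,i)}{W_u(i)},
\qquad\text{where}\qquad
W_u(i)=1+\sum_{j\ge i}\sum_{v'\ne u}w_u(v',j).
\]
We write $x_u(R)=\sum_{v\in R}x_u(v)$ and set $k=\ceil{168\ln^2N}$. Each round has three steps.

\begin{enumerate}
\item Every user $u$ discards her links. She makes $k\Delta_u$ independent draws of a node, with probabilities proportional to $x_u$, and follows the nodes drawn.
\item If every user receives all that she seeks, that is, if the configuration sustains $t$, the process stops.
\item Otherwise a uniformly random subject $s$ publishes a story. Let $R$ consist of $s$ and the users reachable from $s$ within $V_s(t)$. Every user $u\in V_s(t)\setminus R$ records a \emph{miss} on $s$. With $\ell=\ell_u(s)$, she computes
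\[
q=\frac1{W_u(\ell)}\sum_{j\ge\ell}\sum_{v\in R}w_u(v,j).
\]
For every $j\ge\ell$, she multiplies $w_u(v,j)$ by $2/(1+q)$ if $v\in R$, and by $1/(1+q)$ otherwise. If she has now missed $s$ exactly $N^3$ times, she lowers $t_u$ to $\ell-1$.
\end{enumerate}

Besides her own ranking and budget, a user needs the number $N$, the stopping signal, and the set of nodes that had a story she missed. The steps of the rule need not be selfish moves.

\subsection{Efficiency of the learning rule}

\begin{proposition}
\label{prop:learn}
With probability at least $1-N^{-40}$, the learning rule stops within $N^6$ rounds in a configuration $F$ with $U(F)\ge\Udeg$.
\end{proposition}

The difficulty is that a user does not know her benchmark. She may pursue hopeless subjects for a long time, and this must not cost her the attainable ones. The proof rests on two lemmas. The first shows that she learns about each prefix of her ranking, however many misses occur beyond it.

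\begin{lemma}
\label{lem:weights}
At all times, the following hold for every user $u$.
\begin{enumerate}
\item[(a)] $\sum_vx_u(v)\le4\ln N$.
\item[(b)] Let $1\le i\le m_u$, and consider the misses of $u$ so far on subjects of level at most $i$. If a node $v$ belonged to $R$ in $c$ of them, then
\[
c\ln2\le4\ln N+\sum x_u(R).
\]
Here the sum is over all these misses, and $x_u$ is taken just before each update.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $u$. An update at level $\ell$ changes the total weight of the levels $j\ge\ell$ from $W(\ell)-1$ to
\[
\frac{W(\ell)-1+qW(\ell)}{1+q}=W(\ell)-1+\frac q{1+q}.
\]
As $q\le1$, the increase is at most $1/2$. The user has at most $pN^3$ misses, so at all times
\[
W(1)\le1+Np+pN^3/2\le N^4 .
\]
Setting $W(m+1)=1$, we obtain (a) from
\[
\sum_vx(v)=\sum_{i=1}^m\Big(1-\frac{W(i+1)}{W(i)}\Big)\le\sum_{i=1}^m\ln\frac{W(i)}{W(i+1)}=\ln W(1).
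\]

The weight $w(v,i)$ changes only at the misses considered in (b). Hence $2^c/\prod(1+q)=w(v,i)\le N^4$, and $c\ln2\le4\ln N+\sum q$. At each miss we have $q\le x(R)$, because $W(j)\le W(\ell)$ for $j\ge\ell$.
\end{proof}

Rounding all weights up to multiples of $N^{-3}$ after each update adds at most $1/32$ to $W(1)$ per miss. It preserves the inequalities $W(1)\le N^4$ and $w(v,i)\ge 2^c/\prod(1+q)$, and so the lemma. Budgets can also be capped at $N$ without changing the benchmarks. A round can thus be carried out in polynomial time.

The second lemma concerns one round. It says that the users of a group rarely miss a story while paying much attention to its holders, unless the story also splits a fixed spanning tree of the group in many places.

\begin{lemma}
\label{lem:cut}
Fix the state at the start of a round, a subject $s$, a set $Z\subseteq V_s(t)$, and a tree $T$ on $Z\cup\set s$. Draw the links, define $R$ as in step~3, and let $C=Z\setminus R$. Let
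\[
Q=\sum_{u\in C}\Delta_ux_u(R),
\]
and let $D$ be the number of edges of $T$ with exactly one end in $C$. Then
\[
\E\big[N^{42Q-7D}\big]\le\exp(N^{-6}).
\]
\end{lemma}

\begin{proof}
Fix $B\subseteq Z$. Let $R_B$ consist of $s$ and the users reachable from $s$ within $V_s(t)\setminus B$. This set depends only on the draws of users outside $B$. If $C=B$, then $R=R_B$ and no user of $B$ follows a node of $R_B$.

Condition on the draws of the users outside $B$. By Lemma~\ref{lem:weights}(a), each draw of $u\in B$ falls in $R_B$ with probability at least $x_u(R_B)/(4\ln N)$. So the probability that all draws of all users of $B$ avoid $R_B$ is at most
\[
\exp\Big(-\frac{k}{4\ln N}\sum_{u\in B}\Delta_ux_u(R_B)\Big)\le N^{-42\sum_{u\in B}\Delta_ux_u(R_B)} .
\]
It follows that $\E\big[\mathbf 1_{C=B}\,N^{42Q}\big]\le1$.

Since $s\notin B$, the set $B$ is determined by the set of edges of $T$ that have exactly one end in $B$. The tree has $\card Z\le N$ edges. Summing over $B$ therefore gives
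\[
\E\big[N^{42Q-7D}\big]\le\sum_{d=0}^{\card Z}\binom{\card Z}{d}N^{-7d}=(1+N^{-7})^{\card Z}\le\exp(N^{-6}).
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Fix a configuration $G$ in which every user $u$ has degree at most $\Delta_u$, and let $r=U(G)$. We first show that, with high probability, no ambition falls below $r$ during the first $N^6$ rounds.

For each subject $s$, choose a tree $T_s$ on $V_s(r)\cup\set s$ whose edges are links of $G$, with directions ignored. It exists because $G$ sustains $r$. Call one of the first $N^6$ rounds \emph{active} if it takes place and $t\ge r$ at its start. Ambitions never increase, so the active rounds form an initial segment.

For the analysis, draw a subject $s$ in every active round, independently of the links, even if the process stops in that round. Define $C$, $Q$ and $D$ as in Lemma~\ref{lem:cut}, with $Z=V_s(r)$ and $T=T_s$. Then $C$ is exactly the set of users $u$ who record a miss of level at most $r_u$ in the round. In particular, it is empty if the process stops. Let $\bar Q$ and $\bar D$ be the sums of $Q$ and $D$ over the active rounds.

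\paragraph{Attention paid to holders:}
Whether a round is active is known at its start. Applying Lemma~\ref{lem:cut} conditionally in each round gives $\E\big[N^{42\bar Q-7\bar D}\big]\le e$. By Markov's inequality, with probability at least $1-eN^{-42}$,
\begin{equation}
\label{eq:Q}
\bar Q\le\bar D/6+1 .
\end{equation}

\paragraph{Number of misses:}
An edge counted in $D$ joins a user $u\in C$ to a node $v\in R$ that is a neighbor of $u$ in $G$. Apply Lemma~\ref{lem:weights}(b) at the end of the last active round, with $i=r_u$, to every user $u$ with $r_u\ge1$ and every neighbor $v$ of $u$ in $G$. There are at most $N^2$ such pairs, and at most $\Delta_u$ of them for a given $u$. Adding the inequalities gives
\begin{equation}
\label{eq:D}
\bar D\ln2\le4N^2\ln N+\bar Q .
\end{equation}
Since $\ln2-1/6>1/2$ and $N\ge32$, inequalities (\ref{eq:Q}) and (\ref{eq:D}) imply
\[
\bar D\le8N^2\ln N+2<N^3 .
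\]
Every round with $C\ne\emptyset$ has $D\ge1$, as $T_s$ is connected and $s\notin C$. So no user $u$ records $N^3$ misses of level at most $r_u$ during the active rounds. Hence $t\ge r$ still holds at the end of the last active round. That round must then be round $N^6$ or the round in which the process stops.

Now apply this to $n$ configurations $G$, one attaining the degree benchmark of each user. With probability at least $1-eN^{-41}$, we have $t\ge\Udeg$ until the process stops or round $N^6$ ends.

\paragraph{Termination:}
If the process does not stop in a round, some subject fails to reach its audience. So a miss is recorded with conditional probability at least $1/p\ge1/N$. The total number of misses is at most $npN^3\le N^5/4$. The probability of not stopping within $N^6$ rounds is therefore at most the probability that a binomial variable with parameters $N^6$ and $1/N$ is at most $N^5/4$. By the Chernoff bound, this is at most $\exp(-N^5/4)$.

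The final configuration sustains $t$, and $eN^{-41}+\exp(-N^5/4)\le N^{-40}$.
\end{proof}

Together with Proposition~\ref{prop:selfish}, this gives our main result on self-organization.

\begin{theorem}
\label{th:learn}
Consider any game under prefix filtering, with overhead $\ceil{168\ln^2N}$. With probability at least $1-N^{-40}$, the learning rule stops within $N^6$ rounds and gives every user at least her degree benchmark. From there, every maximal sequence of selfish moves ends within $np$ moves in an equilibrium with the same guarantee.
\end{theorem}

\section{Limits of efficient organization}
\label{sec:lower}

We now consider centralized algorithms that know the whole game. Lower bounds for them apply to every dynamics, recommendation system or incentive scheme that can be simulated in polynomial time.

\subsection{Optimality of the overhead}

We use the following result of Raz and Safra~\cite{RS}. There is a constant $c_0>0$ such that it is NP-hard to approximate minimum set cover within a factor $c_0\ln\nu$, where $\nu$ is the number of elements plus the number of sets. We show that this logarithm multiplies the one of Proposition~\ref{prop:tree}.

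\begin{theorem}
\label{th:logsq}
There is a constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, in every sufficiently large game and with probability at least $2/3$, a configuration $F$ of overhead $c\ln^2N$ with $U(F)\ge\Udeg$.
\end{theorem}

\begin{proof}
Take a set cover instance of size $\nu$, with nonempty sets and optimum $\tau$. We may assume that $\tau$ is known, by trying all values and keeping the smallest cover found. Start from the game of Proposition~\ref{prop:tree} with $h=\ceil{\log_2\nu}$, and call its users \emph{readers}. Give them budget $\tau+2$.

Replace each of the $h2^{h-1}$ subjects by a separate copy of the set cover instance. The elements of a copy are subjects, and each reader ranks them as she ranked the subject they replace. Each set of the copy becomes a new user, called a \emph{clerk}. Her only level consists of the elements of her set, and her budget is their number plus one. For large $\nu$ we have $\nu\le N\le\nu^3$.

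Every reader still has degree benchmark $h$. Indeed, modify the configuration in the proof of Proposition~\ref{prop:tree} as follows. Each clerk follows the producers of her set. A reader who followed a producer now follows the $\tau$ clerks of an optimal cover in the corresponding copy. Each clerk has at most one follower, so all degrees are within budget.

Now let $F$ have overhead $k$ and give utility $h$ to every reader. In each copy, every element reaches some reader. The first link of its path that enters a reader comes from its producer, or from a clerk of this copy whose set contains it. So the links from the nodes of a copy to the readers yield a set cover with at most one set per link: take the sets of the clerks, and one set containing each of the producers.

At most $2^hk(\tau+2)$ links enter readers. Hence some copy yields a cover of size at most
\[
\frac{2^hk(\tau+2)}{h2^{h-1}}\le\frac{6k}h\,\tau .
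\]
For $k=c\ln^2N\le9c\ln^2\nu$, this is at most $54c\,\tau\ln\nu$. Taking $c=c_0/54$ completes the proof.
\end{proof}

\subsection{Why followers must be counted}

Say that a configuration achieves \emph{full dissemination} if every user receives all her subjects of interest, relayed by interested users only. This notion does not depend on the rankings, and it is the same as in~\cite{HMV}.

\begin{theorem}
\label{th:hard}
Let $0<\epsilon<1$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm distinguishes the games where full dissemination is possible with overhead $1$ from those where it is impossible with overhead $2^{\log^{1-\epsilon}N}$. In particular, none meets the in-degree benchmark with that overhead in all games. The same holds if both kinds of algorithms are randomized.
\end{theorem}

A \emph{Label Cover} instance consists of a bipartite graph $(X,Y,E)$ without isolated vertices and a map $\pi_e:\Z_\sigma\to\Z_\sigma$ for each edge. A labeling $\lambda:X\cup Y\to\Z_\sigma$ satisfies $e=xy$ if $\pi_e(\lambda(x))=\lambda(y)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. Let $A=\sigma\card E$. The PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz} give the following, for every $\eta>0$. Satisfiability reduces in quasi-polynomial time to distinguishing value $1$ from value less than $2^{-\log^{1-\eta}A}$.

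\begin{lemma}
\label{lem:reduction}
From a Label Cover instance and an integer $k\ge1$, one can build in time polynomial in $A$ and $k$ a game such that:
\begin{enumerate}
\item[(a)] if the value is $1$, full dissemination is possible with overhead $1$;
\item[(b)] if full dissemination is possible with overhead $k$, the value is at least $1/(72k^2)$.
\end{enumerate}
\end{lemma}

A flow game cannot forbid a link, since anyone may follow anyone. We get around this by overlaying many copies of one gadget, so that an intended link serves many more copies than any other link.

\medskip
\begin{proof}
Let $\mu$ be a power of two with $120A^3k\le\mu<240A^3k$. For each $x\in X$ and $a\in\Z_\sigma$, create three \emph{small keys} $\alpha_{xa},\beta_{xa},\gamma_{xa}$. For each $y\in Y$ and $b\in\Z_\sigma$, create a \emph{large key} $\delta_{yb}$. Identify the keys with distinct elements of the field $K$ of order $\mu^3$, and fix a $\mu$-to-one map $\phi$ from $K$ onto a set of size $\mu^2$.

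A \emph{scenario} is a pair $(i,f)$, where $i\in\Z_\sigma$ and $f$ is a polynomial of degree at most $3$ over $K$. In this scenario, a large key $\kappa$ has \emph{value} $f(\kappa)$, and a small key $\kappa$ has value $\phi(f(\kappa))$. In a uniformly random scenario, $i$ and the values of any four keys are independent and uniform.

The gadget consists of the following \emph{roles}, for $x\in X$, $y\in Y$, $e=xy\in E$ and $a,b\in\Z_\sigma$. There are at most $5A$ of them.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
role & keys & budget of its players\\ \hline
$\src(x,a)$ & $\alpha_{xa},\ \beta_{xa}$ & $p$\\
$\gate(x,a)$ & $\beta_{xa},\ \gamma_{xa}$ & $2\mu^2$\\
$\rel(e,a)$ & $\gamma_{xa},\ \delta_{y\pi_e(a)}$ & $2A\mu^2$\\
$\lab(y,b)$ & $\delta_{yb}$ & $2A\mu^2$\\
$\hub(y)$ & none & $\mu^3$\\ \hline
\end{tabular}
\end{center}

In each scenario, each role has a \emph{player}. The name of the player consists of the role and the list of values of its keys, with two exceptions. The name of a source player also includes $i$. The name of the player of $\gate(x,a)$ has $a+i$ in place of $a$. The users of the game are all the names that arise. Thus each $x$ has $\sigma\mu^4$ gate users, which we write $(x,c,v,v')$ with $c\in\Z_\sigma$, and each $y$ has a single hub user. Within one scenario, distinct roles have distinct players.

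There is a subject $(e,i,f)$ for each edge $e=xy$ and each scenario $(i,f)$. The users interested in it are the players, in this scenario, of $\hub(y)$ and of the roles $\src(x,a)$, $\gate(x,a)$, $\rel(e,a)$ and $\lab(y,b)$, for all $a$ and $b$. Each user has one level. There are $p=A\mu^{12}$ subjects, so the game has polynomial size.

\paragraph{Proof of (a):}
Let $\lambda$ satisfy all edges. We create the following links.
\begin{itemize}
\item A source user follows the producers of all her subjects.
\item The gate user $(x,c,v,v')$ follows the $\mu^2$ users of role $\src(x,\lambda(x))$ that have index $i=c-\lambda(x)$ and $\beta$-value $v$.
\item A user of role $\rel(xy,a)$ with $\gamma$-value $v'$ follows the $\sigma\mu^2$ gate users of the form $(x,\cdot,\cdot,v')$.
\item A user of role $\lab(y,b)$ follows all relay users that have the key $\delta_{yb}$ with the same value as hers. There are at most $A\mu^2$ of them.
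\item The hub of $y$ follows the $\mu^3$ users of role $\lab(y,\lambda(y))$.
\item Every gate, relay and label user also follows all $\card Y\le\mu^2$ hubs.
\end{itemize}
All budgets are respected. For $e=xy$, the subject $(e,i,f)$ travels through the players of
\[
\src(x,\lambda(x)),\quad\gate(x,\lambda(x)),\quad\rel(e,\lambda(x)),\quad\lab(y,\lambda(y)),\quad\hub(y).
\]
Every other interested user receives it from this hub or directly from the producer.

\paragraph{Proof of (b):}
Fix a configuration of overhead $k$ that achieves full dissemination, and draw a uniform scenario. Consider ordered pairs $(\rho',\rho)$ of distinct roles, where $\rho'$ is not a hub and $\rho$ is not a source. Call such a pair \emph{legal} in the following four cases, and \emph{illegal} otherwise:
\begin{itemize}
\item $\rho'=\src(x,a)$ and $\rho=\gate(x,a)$;
\item $\rho'=\gate(x,a)$ and $\rho=\rel(xy,a)$;
\item $\rho'$ and $\rho$ have the same large key;
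\item $\rho'$ is a label and $\rho$ is a hub.
\end{itemize}

Let $(\rho',\rho)$ be illegal. Condition on $i$ and on the values of the keys of $\rho$, which fixes the player of $\rho$. Suppose first that $\rho$ is not a hub. Then $\rho'$ has a large key, or two small keys, that $\rho$ does not have. So the player of $\rho'$ is uniform among at least $\mu^3$ users, while the player of $\rho$ follows at most $2Ak\mu^2$ nodes. If $\rho$ is a hub, then $\rho'$ has two keys, and these two numbers become $\mu^4$ and $k\mu^3$. In both cases, the player of $\rho$ follows the player of $\rho'$ with probability at most $2Ak/\mu$.

The same bound holds for the probability that the player of a non-source role $\rho$ follows the producer $(e,i,f)$, for a given edge $e$. Indeed, after conditioning, $f$ is uniform among at least $\mu^6$ polynomials. Altogether we have described at most $25A^2+5A^2$ events. Call the scenario \emph{clean} if none of them occurs. This has probability at least $1-60A^3k/\mu\ge1/2$.

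We next read lists of labels from the scenario. Let $\Lambda(y)$ be the set of $b$ such that the hub of $y$ follows the player of $\lab(y,b)$. A given label user is the player of her role with probability $\mu^{-3}$, so $\E\card{\Lambda(y)}\le k$.

Let $\Lambda(x)$ be the set of $a$ such that the player of $\gate(x,a)$ follows the player of $\src(x,a)$. At most $2k\sigma\mu^6$ links enter the gate users of $x$. A given link can contribute only one label $a$, and it does so only if $i$ and the values of $\alpha_{xa},\beta_{xa},\gamma_{xa}$ agree with the names of its ends. This has probability at most $1/(\sigma\mu^6)$. So $\E\card{\Lambda(x)}\le2k$.

By Markov's inequality, the average of $\card{\Lambda(x)}+\card{\Lambda(y)}$ over the edges $xy$ exceeds $6k$ with probability less than $1/2$. We can therefore fix a clean scenario $(i,f)$ in which this average is at most $6k$.

For $e=xy$, take a simple path that delivers $(e,i,f)$ to the hub of $y$, and read it backwards. All its users are players in this scenario, and it contains no other hub. Since the scenario is clean, the path uses only legal pairs until it meets a source. So the hub is preceded by the player of some $\lab(y,b)$, and $b\in\Lambda(y)$. The path can leave the roles with key $\delta_{yb}$ only by going from some $\rel(e,a)$ with $\pi_e(a)=b$ back to $\gate(x,a)$. This gate is preceded by $\src(x,a)$, so $a\in\Lambda(x)$.

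Thus every edge is satisfied by some pair of labels from the lists of its ends. At least half of the edges have $\card{\Lambda(x)}+\card{\Lambda(y)}\le12k$, and hence $\card{\Lambda(x)}\card{\Lambda(y)}\le36k^2$. Choosing each label independently and uniformly from its list satisfies, in expectation, at least a fraction $1/(72k^2)$ of the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Use the hardness of Label Cover with $\eta=\epsilon/2$. Let $g=2^{\log^{1-\eta}A}$, and apply Lemma~\ref{lem:reduction} with $k=\lfloor\sqrt{g/72}\rfloor$. If the value is $1$, overhead $1$ suffices. If it is less than $1/g\le1/(72k^2)$, overhead $k$ does not. Since $N$ is polynomial in $A$, we have $k\ge2^{\log^{1-\epsilon}N}$ for large $A$.

When overhead $1$ suffices, a configuration meets the in-degree benchmark only if it achieves full dissemination, and this can be checked in polynomial time. An algorithm that meets the benchmark with the stated overhead would therefore distinguish the two cases.
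\end{proof}

\section{Concluding remarks}
\label{sec:conc}

Under prefix filtering, users with arbitrary rankings can all be given their personal optimum at the price of a logarithmic factor of attention. For the degree benchmark they can reach such a network on their own, with an overhead that no efficient planner can improve beyond a constant factor in the worst case. What defeats self-organization is an optimum that relies on users with far more followers than attention, and this defeats efficient planning as well.

Three questions remain. First, we did not optimize the bound of $N^6$ rounds, and we do not know whether polylogarithmically many rounds can suffice when all subjects are tested in parallel. Second, the learning rule redraws all links in each round and uses a common stopping signal. An asynchronous version in which satisfied users keep their links would be closer to practice. Third, Theorem~\ref{th:hard} leaves room for structured interests, and it would be useful to know for which geometries the in-degree benchmark can be met efficiently with polylogarithmic overhead.

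\end{document}
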